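\documentclass[runningheads]{llncs}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,enumerate}
\usepackage{hyperref}

\begin{document}

\title{Group-Strategyproof Approximate Core Allocations for Edge Cover Games:\\ The Golden Ratio Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Group-Strategyproof Approximate Core for Edge Cover Games}
\institute{}

\maketitle

\begin{abstract}
Lu, Xiao and Fang showed that every edge cover game has an allocation in the $\frac34$-core, and that the ratio tends to $1$ as the shortest odd cycle gets longer.
We determine how much of this guarantee remains when players have private valuations and may collude.
Among deterministic group-strategyproof mechanisms that satisfy the standard participation axioms and always charge an $\alpha$-core allocation of the served coalition, the best ratio that can be guaranteed is exactly $\alpha=\frac{\sqrt5-1}{2}\approx0.618$.
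If edge weights differ by a factor of at most $\omega$, it is exactly $\max\{\frac{2}{2+\omega},\frac{\sqrt5-1}{2}\}$, which is $\frac23$ for unit weights.
These ratios are attained in polynomial time.
The impossibility result does not assume cross-monotonicity.
It holds on bipartite graphs with at most two distinct weights, where every subgame has a non-empty core.
\keywords{Edge cover game \and approximate core \and group-strategyproof mechanism \and fence monotonicity.}
\end{abstract}

\section{Introduction}\label{sec:intro}

Cooperative game theory asks how a group should divide the cost of a service that its members buy together.
A basic requirement is stability: no coalition should pay more than it would pay alone.
A stable allocation that recovers the whole cost belongs to the core, and one that recovers an $\alpha$ fraction belongs to the $\alpha$-core~\cite{FK93}.

When valuations for the service are private, the served group must itself be chosen from bids.
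Coalitions can then misreport as well as secede, and a mechanism that resists joint misreports is called group-strategyproof.
The classical way to deal with both threats is a cross-monotonic cost-sharing scheme, in which no price rises when more players are served~\cite{Mou99,MS01}.
Such schemes have been studied for many covering games~\cite{IMM08,LSWL10}.
Cross-monotonicity is not necessary for group-strategyproofness, however, and giving it up can improve cost recovery~\cite{BMST07}.
The exact condition, called fence monotonicity, was found by Pountourakis and Vidali~\cite{PV12}.

In an edge cover game~\cite{DIN99}, the players are the vertices of a graph and a coalition pays for edges that cover it.
Lu, Xiao and Fang~\cite{LXF23} proved that the best approximate core ratio over all weights is $\frac{\ell}{\ell+1}\geq\frac34$, where $\ell$ is the length of a shortest odd cycle.
On bipartite graphs it is $1$.
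Immorlica, Mahdian and Mirrokni~\cite{IMM08} showed that cross-monotonic schemes can guarantee only $\frac12$, even for unit weights.

The work closest to ours is that of Immorlica and Pountourakis~\cite{IP12}.
For unit weights they gave a group-strategyproof mechanism that recovers the cost exactly, by charging $\frac12$ to the vertices of a lexicographically chosen maximum matching and $1$ to the other served vertices.
These payments need not be stable, but after scaling by $\frac23$ they lie in the $\frac23$-core.
Hence the bound of~\cite{IMM08} does not extend to all group-strategyproof mechanisms.
The impossibility results in~\cite{PV12,IP12} do cover all such mechanisms, but they concern other cost functions.
This leaves the question of whether the ratio of Lu et al.\ can be achieved by a group-strategyproof mechanism.

In this work, we show that it cannot, and we find the best ratio.
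For deterministic mechanisms satisfying the standard axioms of Section~\ref{sec:pre}, on graphs whose weights differ by a factor of at most $\omega$, the ratio is
\begin{equation}\label{eq:ratio}
\alpha^*(\omega)=\max\left\{\frac{2}{2+\omega},\ \frac{\sqrt5-1}{2}\right\}.
\end{equation}
Our main contribution is the impossibility of any larger ratio, which we prove on blow-ups of a path with four vertices.
These graphs are bipartite, so the loss does not come from an integrality gap and is not reduced by excluding odd cycles.
To attain~\eqref{eq:ratio}, we extend the two-price idea of~\cite{IP12} to weighted graphs.
We also show that the weak form of group-strategyproofness allows the ratio $\frac23$ for all weights, so the two forms lead to different answers.

Section~\ref{sec:pre} describes the model and the known results that we use.
Section~\ref{sec:main} gives the mechanism and the impossibility proof.
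Section~\ref{sec:conclusion} discusses the remaining questions.

\section{Preliminaries}\label{sec:pre}

Let $G=(V,E;w)$ be a simple graph with non-negative edge weights and no isolated vertex, where $V=\{1,\ldots,n\}$.
It has \emph{spread at most $\omega$} if $w_e\leq\omega w_f$ for all $e,f\in E$.
We allow $\omega=\infty$, which imposes no restriction, and set $\alpha^*(\infty)=\frac{\sqrt5-1}{2}$.

In the \emph{edge cover game} $\Gamma_G(V,c)$, the cost $c(S)$ is the least weight of a set of edges of $G$ that covers every vertex of $S$.
These edges may have an endpoint outside $S$.
We write $m_v=c(\{v\})$ for the least weight of an edge at $v$, and $a(T)=\sum_{v\in T}a_v$.
A vector $a\in\mathbb{R}_+^S$ has the \emph{core property} on $S$ if $a(T)\leq c(T)$ for all $T\subseteq S$.
It lies in the \emph{$\alpha$-core} of the subgame on $S$ if, in addition, $a(S)\geq\alpha c(S)$.

The guarantees of~\cite{LXF23} hold for every subgame.
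To see this, attach a pendant edge of weight $0$ to each vertex outside $S$, which creates no cycle.
We use the following form of their description of the core property.

\begin{lemma}[Lu, Xiao and Fang~\cite{LXF23}]\label{lem:core}
A vector $a\in\mathbb{R}_+^S$ has the core property on $S$ if and only if $a_v\leq m_v$ for all $v\in S$ and $a_u+a_v\leq w_{uv}$ for all edges $uv$ with $u,v\in S$.
\end{lemma}

\begin{proof}
Necessity follows from $c(\{v\})=m_v$ and $c(\{u,v\})\leq w_{uv}$.
Conversely, if $F\subseteq E$ covers $T\subseteq S$, then $a(T)\leq\sum_{e\in F}a(e\cap T)\leq\sum_{e\in F}w_e$.
\qed
\end{proof}

We follow the model of~\cite{IMM08,PV12}.
A \emph{mechanism} is a deterministic map from bid vectors $b\in\mathbb{R}^V$ to a served set $O(b)\subseteq V$ and payments $p(b)\in\mathbb{R}^V$ that satisfies three axioms.
\begin{itemize}
\item \emph{No positive transfer:} all payments are non-negative.
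\item \emph{Voluntary participation:} unserved players pay $0$, and served players pay at most their bids.
\item \emph{Consumer sovereignty:} each player has a bid that guarantees service, whatever the others bid.
\end{itemize}
In particular, a player can decline service with a negative bid, and every set of players is served at some bid vector.

A player $v$ with valuation $\theta_v\in\mathbb{R}$ has utility $\theta_v-p_v(b)$ if served and $0$ otherwise.
A \emph{deviation} of a coalition $K$ from $\theta$ is a bid vector that agrees with $\theta$ outside $K$.
A mechanism is \emph{group-strategyproof} if no deviation makes all members of the coalition weakly better off, and one of them strictly better off, than under truthful bidding.
It is \emph{weakly group-strategyproof} if no deviation makes all members of a non-empty coalition strictly better off.
It is an \emph{$\alpha$-core mechanism} if, for every $b$, the payments of the served players lie in the $\alpha$-core of the subgame on $O(b)$.

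In a group-strategyproof mechanism, the payments depend only on the served set~\cite{IMM08,PV12}.
Let $\xi(v,S)$ be the payment of $v\in S$ when $S$ is served.
We say that $v$ \emph{pays} $\xi(v,S)$ \emph{in} $S$.
For $L\subseteq U\subseteq V$ and $v\in U$, define
\[
\xi^*(v,L,U)=\min\{\xi(v,S): L\subseteq S\subseteq U,\ v\in S\}.
\]
Enlarging $U$ cannot increase $\xi^*(v,L,U)$.
We need the first two of the three conditions of fence monotonicity (Definition~4 and Theorem~1 in the arXiv version of~\cite{PV12}).

\begin{lemma}[Pountourakis and Vidali~\cite{PV12}]\label{lem:fence}
For every group-strategyproof mechanism and all $L\subseteq U\subseteq V$, the following hold.
\begin{enumerate}[(a)]
\item There is a set $S$ with $L\subseteq S\subseteq U$ such that $\xi(v,S)=\xi^*(v,L,U)$ for all $v\in S$.
\item For each $u\in U\setminus L$, there is a set $S$ with $L\cup\{u\}\subseteq S\subseteq U$ such that $\xi(v,S)=\xi^*(v,L,U)$ for all $v\in S\setminus L$.
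\end{enumerate}
\end{lemma}

\section{The approximate core under group-strategyproofness}\label{sec:main}

Two constraints explain the value $\alpha^*(\omega)$.
Suppose that $m_v=1$ for all $v$.
The leaves of a large unit-weight star must pay about $\alpha$ on average, so its center pays at most about $1-\alpha$.
If both ends of an edge of weight $z$ pay this low price, they recover an $\alpha$ fraction of its weight only when $2(1-\alpha)\geq\alpha z$.
We show that, for $1\leq z<2\alpha$, group-strategyproofness forces the low price on a large coalition that costs at least $z/2$ per vertex.
Letting $z$ approach $2\alpha$ gives $1-\alpha\geq\alpha^2$.

Subsection~\ref{sec:mechanism} constructs a mechanism with ratio $\alpha^*(\omega)$.
Subsection~\ref{sec:low} introduces the hard graphs and shows that low prices persist in large coalitions.
Subsection~\ref{sec:ratio} uses this to rule out every larger ratio.

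\subsection{Computing group-strategyproof approximate core allocations}\label{sec:mechanism}

Let $G$ have spread at most $\omega$, and put $\alpha=\alpha^*(\omega)$, so that $\frac12<\alpha<1$.
Each vertex has a \emph{low price} $p_v^-=(1-\alpha)m_v$ and a \emph{high price} $p_v^+=\alpha m_v$.
Let $H$ be the spanning subgraph of $G$ formed by the edges $uv$ with
\[
p_u^++p_v^+>w_{uv}.
\]
Since $w_{uv}\geq\max\{m_u,m_v\}$, every endpoint $v$ of an edge of $H$ has $m_v>0$, and hence $p_v^-<p_v^+$.

On a bid vector $b$, the mechanism proceeds as follows.
\begin{enumerate}
\item Let $P(b)=\{v:b_v\geq p_v^-\}$. Give $v\in P(b)$ the priority $\pi_b(v)=n+v$ if $b_v>p_v^-$, and $\pi_b(v)=v$ otherwise.
\item Find a matching in $H[P(b)]$ that maximizes the total priority of the covered vertices, breaking ties by a fixed rule.
\item Serve each covered vertex at its low price. Serve each other vertex $v$ at its high price if $b_v\geq p_v^+$.
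\end{enumerate}
The three axioms hold by construction.
Step~2 is a maximum weight matching problem with edge weights $\pi_b(u)+\pi_b(v)$, so the running time is polynomial.
Giving the low price to matched vertices is the idea of~\cite{IP12}, and the case $\omega=1$ is essentially a rescaling of their result.
Step~2 is a priority matching in the sense of Roth, S\"onmez and \"Unver~\cite{RSU05}.

\begin{lemma}\label{lem:gsp}
The mechanism is group-strategyproof.
\end{lemma}

\begin{proof}
Suppose that a deviation $b$ from $\theta$ makes all members of $K$ weakly better off and $j\in K$ strictly better off.
Let $M$ and $M'$ be the matchings chosen at $\theta$ and $b$.
Put $g_v=\max\{0,\theta_v-p_v^+\}$.
At $\theta$, every vertex $v$ has utility at least $g_v$.
At $b$, a vertex $v$ not covered by $M'$ has utility at most $g_v$.
It follows that $j$ is covered by $M'$ and not by $M$, and that $\theta_j>p_j^-$.

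Every vertex $v$ covered by $M'$ belongs to $P(\theta)$.
Indeed, either $v\notin K$ and $b_v=\theta_v$, or $v\in K$ and its utility $\theta_v-p_v^-$ at $b$ is non-negative.
Thus both matchings lie in $H[P(\theta)]$.

The component $R$ of $M\triangle M'$ containing $j$ is a path that starts at $j$ with an edge of $M'$.
Its last edge belongs to $M$, since otherwise $M\triangle R$ would have a larger total priority than $M$.
Hence its other end $i$ is covered by $M$ and not by $M'$.
The matching $M\triangle R$ covers $j$ in place of $i$.
Priorities are distinct, so the optimality of $M$ gives $\pi_\theta(i)>\pi_\theta(j)=n+j$.
Therefore $\theta_i>p_i^-$ and $i>j$.

The utility of $i$ is $\theta_i-p_i^->g_i$ at $\theta$ and at most $g_i$ at $b$.
So $i\notin K$ and $b_i=\theta_i$.
Consequently $i\in P(b)$ and $\pi_b(i)=n+i>\pi_b(j)$.
Now $M'\triangle R$ is a matching in $H[P(b)]$ that covers $i$ in place of $j$, contrary to the optimality of $M'$.
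\qed
\end{proof}

\begin{lemma}\label{lem:approx}
The mechanism is an $\alpha^*(\omega)$-core mechanism.
\end{lemma}

\begin{proof}
Let $S$ be the served set, $p$ the payments and $M$ the chosen matching.
Clearly $p_v\leq m_v$.
Consider an edge $uv$ with $u,v\in S$.
If it is not in $H$, then $p_u+p_v\leq p_u^++p_v^+\leq w_{uv}$.
Otherwise, since $S\subseteq P(b)$ and $M$ is a maximal matching of $H[P(b)]$, one endpoint is covered, say $u$.
Then
\[
p_u+p_v\leq(1-\alpha)m_u+\alpha m_v\leq w_{uv}.
\]
The core property follows from Lemma~\ref{lem:core}.

Put $\mu=\min\{\alpha,\omega/2\}$.
Each $uv\in M$ satisfies $w_{uv}\leq\mu(m_u+m_v)$, by the definitions of $H$ and of the spread.
By~\eqref{eq:ratio}, either $\alpha^2=1-\alpha$ or $\alpha\omega/2=1-\alpha$, so $\alpha\mu\leq1-\alpha$.
We can cover $S$ by $M$ together with a cheapest edge at each vertex of $S\setminus V(M)$.
Hence
\[
\alpha c(S)\leq\alpha\mu\sum_{v\in V(M)}m_v+\alpha\sum_{v\in S\setminus V(M)}m_v\leq p(S),
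\]
as required.
\qed
\end{proof}

\subsection{Low prices on blow-ups of a path}\label{sec:low}

A small example already shows that $\frac34$ is out of reach.

\begin{example}\label{ex:knn}
Consider a group-strategyproof $\alpha$-core mechanism on $K_{d,d}$ with unit weights, where $d\geq2$.
If $v$ pays $q$ in the coalition formed by $v$ and its neighbors, then $\alpha d\leq q+d(1-q)$.
Hence $\xi^*(v,\emptyset,V)\leq\frac{d(1-\alpha)}{d-1}$ for every $v$.
By Lemma~\ref{lem:fence}(b), all vertices of some non-empty set $S$ pay at most this amount in $S$.
Since $c(S)\geq|S|/2$, we obtain $\alpha\leq\frac{2d}{3d-1}$.
For $d=4$ this is $\frac{8}{11}<\frac34$.
\end{example}

This argument stops at $\frac23$, because the coalition with low prices might be the two ends of a light edge.
To go further, we need such a coalition in which light edges are of little use.

For the rest of this subsection, fix $z\in[1,2)$ and $\alpha\leq1$ with
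\begin{equation}\label{eq:assume}
\alpha>\max\left\{\frac z2,\ \frac{2}{2+z}\right\}.
\end{equation}
By~\eqref{eq:assume}, we can fix a positive integer $k$ so large that the numbers
\[
t=1-\alpha+\frac1k\qquad\text{and}\qquad h=z-\alpha+\frac1k
\]
satisfy
\begin{equation}\label{eq:th}
t\leq h<\alpha\qquad\text{and}\qquad t<\frac{\alpha z}{2}.
\end{equation}

The graph $G$ has four non-empty independent vertex classes $X,A,B,Y$, with $|X|=|Y|=k$.
Consecutive classes are completely joined, with the weights shown below, and there are no other edges:
\[
X\ \overset{1}{\longleftrightarrow}\ A\ \overset{z}{\longleftrightarrow}\ B\ \overset{1}{\longleftrightarrow}\ Y.
\]
The sizes of $A$ and $B$ are arbitrary for now.
The graph is bipartite, and $m_v=1$ for every vertex.
Moreover, $c(S)\geq|I|$ for every independent set $I\subseteq S$.

Suppose that $\Gamma_G(V,c)$ has a group-strategyproof $\alpha$-core mechanism, with payments $\xi$.
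By Lemma~\ref{lem:core}, no vertex ever pays more than $1$.
We first record what large stars force.

\begin{lemma}\label{lem:star}
The following hold.
\begin{enumerate}[(i)]
\item Every $u\in A$ pays at most $t$ in $X\cup\{u\}$.
\item If $B_0\subseteq B$, $A'\subseteq A$ and $|A'|\geq k(|B_0|+k)$, then every vertex of $B_0\cup X$ pays at most $h$ in $B_0\cup X\cup A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v\in S$, and let $T\subseteq S$ be a non-empty set of vertices joined to $v$ by edges of the same weight $\lambda$.
The set $T$ is independent, and each of its vertices pays at most $\lambda-\xi(v,S)$ in $S$.
Thus
\[
\alpha|T|\leq\alpha c(S)\leq|T|\bigl(\lambda-\xi(v,S)\bigr)+|S\setminus T|,
\]
which gives $\xi(v,S)\leq\lambda-\alpha+|S\setminus T|/|T|$.
For (i), take $T=X$ and $\lambda=1$.
For (ii), take $T=A'$ and use $\lambda\leq z$.
\qed
\end{proof}

By Lemma~\ref{lem:star}(ii), enough vertices of $A$ bring all prices in $B_0\cup X$ down to $h$.
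The next lemma finds a vertex of $B_0$ for which $X$ alone cannot have this effect.

\begin{lemma}\label{lem:pivot}
Every non-empty $B_0\subseteq B$ contains a vertex $v^*$ such that, for each $X_1\subseteq X$, some vertex of $X_1\cup\{v^*\}$ pays more than $h$ in $B_0\cup X_1$.
\end{lemma}

\begin{proof}
Let $X^*$ be the union of all sets $X_1\subseteq X$ whose vertices all pay at most $h$ in $B_0\cup X_1$.
Then $\xi^*(x,B_0,B_0\cup X^*)\leq h$ for every $x\in X^*$.

Let $S$ be given by Lemma~\ref{lem:fence}(a) for $L=B_0$ and $U=B_0\cup X^*$.
Since $S$ is independent and non-empty, some $v^*\in S$ pays at least $\alpha>h$ in $S$.
The vertices of $S\cap X^*$ pay at most $h$, so $v^*\in B_0$.
By the choice of $S$,
\[
\xi^*(v^*,B_0,B_0\cup X^*)=\xi(v^*,S)>h.
\]
If all vertices of $X_1\subseteq X$ pay at most $h$ in $B_0\cup X_1$, then $X_1\subseteq X^*$.
Hence $v^*$ pays more than $h$ in $B_0\cup X_1$.
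\qed
\end{proof}

For $B_0\subseteq B$, call a set $A'\subseteq A$ \emph{$B_0$-cheap} if
\[
\xi^*(u,B_0,B_0\cup X\cup A')\leq t\quad\text{for all }u\in A'.
\]
Symmetrically, for $A_0\subseteq A$, call $B'\subseteq B$ \emph{$A_0$-cheap} if
\[
\xi^*(v,A_0,A_0\cup Y\cup B')\leq t\quad\text{for all }v\in B'.
\]
The empty set is $B_0$-cheap, and so is any union of $B_0$-cheap sets.
Define
\[
N_0=0\qquad\text{and}\qquad N_r=N_{r-1}+k(r+k)\quad\text{for }r\geq1.
\]

When $B_0$ is much larger than $X$, the payments of $X$ are a negligible part of the budget, and the argument for Lemma~\ref{lem:star}(i) no longer forces a low price on $A$.
The key lemma shows that group-strategyproofness still does.

\begin{lemma}\label{lem:persist}
Let $B_0\subseteq B$ and $|B_0|=r$.
Every $A'\subseteq A$ has a $B_0$-cheap subset that omits at most $N_r$ vertices of $A'$.
The same holds with the roles of $(A,X)$ and $(B,Y)$ exchanged.
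\end{lemma}

\begin{proof}
Lemmas~\ref{lem:star} and~\ref{lem:pivot} make no assumption on $|A|$ and $|B|$, so by symmetry it is enough to prove the first statement.
We use induction on $r$.
For $r=0$, every subset of $A$ is $\emptyset$-cheap by Lemma~\ref{lem:star}(i).

Let $r\geq1$.
We claim that every $A'\subseteq A$ with $|A'|\geq N_r$ has a non-empty $B_0$-cheap subset.
Take $v^*$ from Lemma~\ref{lem:pivot}, and let $L=B_0\setminus\{v^*\}$.
By induction, $A'$ has an $L$-cheap subset $A''$ with
\[
|A''|\geq N_r-N_{r-1}=k(r+k).
\]
Let $U=B_0\cup X\cup A''$.
Lemma~\ref{lem:fence}(b), applied to $v^*\in U\setminus L$, gives a set $S=B_0\cup X_1\cup A_1$ with $X_1\subseteq X$ and $A_1\subseteq A''$ such that
\[
\xi(v,S)=\xi^*(v,L,U)\quad\text{for all }v\in\{v^*\}\cup X_1\cup A_1.
\]
For $v\in X_1\cup\{v^*\}$, this payment is at most $\xi(v,U)$, which is at most $h$ by Lemma~\ref{lem:star}(ii).
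The choice of $v^*$ therefore implies $A_1\neq\emptyset$.
For $u\in A_1$, since $A''$ is $L$-cheap,
\[
\xi(u,S)=\xi^*(u,L,U)\leq\xi^*(u,L,L\cup X\cup A'')\leq t.
\]
As $B_0\subseteq S\subseteq B_0\cup X\cup A_1$, the set $A_1$ is $B_0$-cheap.
This proves the claim.

Now let $A'\subseteq A$ be arbitrary, and let $C$ be the union of its $B_0$-cheap subsets.
Then $C$ is $B_0$-cheap, and $A'\setminus C$ has no non-empty $B_0$-cheap subset.
By the claim, $|A'\setminus C|<N_r$.
\qed
\end{proof}

\subsection{Characterizing the best ratio}\label{sec:ratio}

We apply Lemma~\ref{lem:persist} on both sides of the heavy edges.
One application gives a large subset of $A$ with low prices.
The other extends it to a coalition in which every vertex of $A\cup B$ has a low price.

\begin{theorem}\label{thm:lower}
Let $z\in[1,2)$ and $\max\{\frac z2,\frac{2}{2+z}\}<\alpha\leq1$.
There is a bipartite graph with edge weights in $\{1,z\}$ whose edge cover game has no group-strategyproof $\alpha$-core mechanism.
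\end{theorem}

\begin{proof}
Take $k$, $t$, $h$ and the numbers $N_r$ from Subsection~\ref{sec:low}.
By~\eqref{eq:th}, we can choose a positive integer $r$ such that
\begin{equation}\label{eq:r}
\bigl((\alpha-h)r-k\bigr)\left(\frac{\alpha z}{2}-t\right)>2k.
\end{equation}
Let $G$ be the graph of Subsection~\ref{sec:low} with
\[
|A|=N_r+k(r+k)\qquad\text{and}\qquad|B|=2^{|A|}N_{|A|}+r.
\]
Suppose that it has a group-strategyproof $\alpha$-core mechanism.

For each $A_0\subseteq A$, Lemma~\ref{lem:persist} gives an $A_0$-cheap set $B(A_0)\subseteq B$ that omits at most $N_{|A_0|}\leq N_{|A|}$ vertices of $B$.
These $2^{|A|}$ sets have at least $r$ vertices in common.
Fix a set $B_0$ with
\begin{equation}\label{eq:common}
|B_0|=r\qquad\text{and}\qquad B_0\subseteq B(A_0)\quad\text{for all }A_0\subseteq A.
\end{equation}

We first find many vertices of $A$ that pay at most $t$ in the same coalition.
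By Lemma~\ref{lem:persist}, there is a $B_0$-cheap set $A'\subseteq A$ with $|A'|\geq k(r+k)$.
Apply Lemma~\ref{lem:fence}(a) with $L=B_0$ and $U=B_0\cup X\cup A'$, and write the resulting set as
\[
S_1=B_0\cup X_1\cup A_1,\qquad X_1\subseteq X,\quad A_1\subseteq A'.
\]
Each vertex of $S_1$ pays its minimum over the sets between $L$ and $U$.
So the vertices of $A_1$ pay at most $t$, because $A'$ is $B_0$-cheap, and the vertices of $B_0$ pay at most $h$, by Lemma~\ref{lem:star}(ii).
Since $B_0$ is independent and no payment exceeds $1$,
\[
\alpha r\leq\alpha c(S_1)\leq hr+k+|A_1|.
\]
It follows that
\begin{equation}\label{eq:large}
|A_1|\geq(\alpha-h)r-k.
\end{equation}

Next, let $U_2=A_1\cup X\cup Y\cup B(A_1)$.
By~\eqref{eq:common}, we have $A_1\subseteq S_1\subseteq U_2$.
Hence $\xi^*(u,A_1,U_2)\leq\xi(u,S_1)\leq t$ for all $u\in A_1$.
Since $B(A_1)$ is $A_1$-cheap, we also have $\xi^*(v,A_1,U_2)\leq t$ for all $v\in B(A_1)$.
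Lemma~\ref{lem:fence}(a) now gives a set $S_2$ with $A_1\subseteq S_2\subseteq U_2$ in which every vertex of $S_2\cap(A\cup B)$ pays at most $t$.

Put $s=|S_2\cap(A\cup B)|$.
The total payment in $S_2$ is at most $ts+2k$.
An edge between $A$ and $B$ has weight $z$ and covers two vertices of $A\cup B$.
Every other edge has weight $1\geq z/2$ and covers one vertex of $A\cup B$.
Thus $c(S_2)\geq zs/2$, and the $\alpha$-core condition gives
\[
s\left(\frac{\alpha z}{2}-t\right)\leq2k.
\]
Since $s\geq|A_1|$, this contradicts~\eqref{eq:r} and~\eqref{eq:large}.
\qed
\end{proof}

Together with Subsection~\ref{sec:mechanism}, this determines the best ratio for every spread.

\begin{theorem}\label{thm:main}
Let $1\leq\omega\leq\infty$.
Every edge cover game on a graph of spread at most $\omega$ has a polynomial-time group-strategyproof $\alpha^*(\omega)$-core mechanism.
For every $\alpha\in(\alpha^*(\omega),1]$, there is a bipartite graph of spread at most $\omega$, with at most two distinct weights, whose game has no group-strategyproof $\alpha$-core mechanism.
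\end{theorem}

\begin{proof}
The first statement follows from Lemmas~\ref{lem:gsp} and~\ref{lem:approx}.
For the second, let $z=\min\{\omega,\sqrt5-1\}$.
Then $\frac z2\leq\frac{2}{2+z}=\alpha^*(\omega)<\alpha$, so Theorem~\ref{thm:lower} applies.
\qed
\end{proof}

The bound also limits how stable a mechanism can be if it must recover the whole cost.

\begin{corollary}\label{cor:overcharge}
For every $\beta\in[1,\frac{1+\sqrt5}{2})$, there is a bipartite edge cover game with the following property.
Every group-strategyproof mechanism that always recovers at least the cost of the served set charges some served coalition $T$ more than $\beta c(T)$ at some bid vector.
With unit weights, the same holds for every $\beta\in[1,\frac32)$.
\end{corollary}

\begin{proof}
Take the graph of Theorem~\ref{thm:main} for $\alpha=1/\beta$, with $\omega=\infty$ or $\omega=1$, respectively.
If a mechanism $(O,p)$ violated the statement, then $b\mapsto\bigl(O(\beta b),p(\beta b)/\beta\bigr)$ would be a group-strategyproof $\frac1\beta$-core mechanism.
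\qed
\end{proof}

Finally, we show that the golden ratio bound depends on deviations in which some players are indifferent.
The following mechanism makes ascending offers, in the manner of the acyclic mechanisms of Mehta, Roughgarden and Sundararajan~\cite{MRS09}.

\begin{proposition}\label{prop:weak}
Every edge cover game has a polynomial-time weakly group-strategyproof $\frac23$-core mechanism.
\end{proposition}

\begin{proof}
Put $d_{uv}=\frac23(m_u+m_v)-w_{uv}$.
Since $w_{uv}\geq\max\{m_u,m_v\}$, we have $d_{uv}\leq\frac13\min\{m_u,m_v\}$.
A vertex accepts an offered price if its bid is at least that price.
Otherwise it is removed and not served.

Scan the edges with $d_{uv}>0$ in a fixed order of non-increasing $d_{uv}$.
If neither end of the current edge $uv$ is matched or removed, offer $\frac23m_u-d_{uv}$ to $u$ and $\frac23m_v-d_{uv}$ to $v$.
If both accept, match them and serve them at these prices.
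After the scan, offer $\frac23m_v$ to each vertex $v$ that is neither matched nor removed, and serve it if it accepts.
All offers to $v$ lie in $[0,m_v]$, so the three axioms hold.

The offers to any one vertex are non-decreasing.
Suppose that a deviation changes the outcome, and consider the first offer that is answered differently.
Its recipient belongs to the coalition.
It either rejects and is not served, or accepts a price above its valuation and is never offered less.
In both cases its utility is at most $0$, so it does not gain strictly.

For the core property, consider an edge $uv$ with both ends served.
If $d_{uv}\leq0$, they pay at most $\frac23(m_u+m_v)\leq w_{uv}$ together.
If $d_{uv}>0$, one of them is matched by the time $uv$ has been processed, with a discount of at least $d_{uv}$.
Again they pay at most $w_{uv}$, so Lemma~\ref{lem:core} applies.

A matched pair pays $2w_{uv}-\frac23(m_u+m_v)\geq\frac23w_{uv}$, and every other served vertex $v$ pays $\frac23m_v$.
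Hence the payments recover at least $\frac23$ of the cost.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the best approximate core ratio that deterministic group-strategyproof mechanisms can guarantee for edge cover games under the standard axioms.
It is $\frac23$ for unit weights and decreases with the spread of the weights until it reaches $\frac{\sqrt5-1}{2}$ at spread $\sqrt5-1$.
It thus lies strictly between the ratio $\frac12$ of cross-monotonic schemes~\cite{IMM08} and the ratio $\frac34$ available without incentive constraints~\cite{LXF23}.
Unlike the latter, it does not improve on bipartite graphs.

Two questions remain.
The graphs in Theorem~\ref{thm:lower} have size exponential in a polynomial of $1/(\alpha-\alpha^*(\omega))$, whereas Example~\ref{ex:knn} needs only linear size for unit weights.
We do not know whether polynomial size suffices in the weighted case.
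We also do not know the best ratio for weakly group-strategyproof mechanisms, which lies between $\frac23$ and $\frac34$ by Proposition~\ref{prop:weak} and~\cite{LXF23}.

\begin{thebibliography}{99}

\bibitem{BMST07}
Bleischwitz, Y., Monien, B., Schoppmann, F., Tiemann, K.: The power of two prices: beyond cross-monotonicity. In: MFCS 2007. LNCS, vol.~4708, pp.~657--668. Springer (2007)

\bibitem{DIN99}
Deng, X., Ibaraki, T., Nagamochi, H.: Algorithmic aspects of the core of combinatorial optimization games. Math. Oper. Res. \textbf{24}(3), 751--766 (1999)

\bibitem{FK93}
Faigle, U., Kern, W.: On some approximately balanced combinatorial cooperative games. Z. Oper. Res. \textbf{38}, 141--152 (1993)

\bibitem{IMM08}
Immorlica, N., Mahdian, M., Mirrokni, V.S.: Limitations of cross-monotonic cost-sharing schemes. ACM Trans. Algorithms \textbf{4}(2), Article~24 (2008)

\bibitem{IP12}
Immorlica, N., Pountourakis, E.: On budget-balanced group-strategyproof cost-sharing mechanisms. In: WINE 2012. LNCS, vol.~7695, pp.~244--255. Springer (2012)

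\bibitem{LSWL10}
Li, X.Y., Sun, Z., Wang, W., Lou, W.: Cost sharing and strategyproof mechanisms for set cover games. J. Comb. Optim. \textbf{20}, 259--284 (2010)

\bibitem{LXF23}
Lu, T., Xiao, H., Fang, Q.: Approximate core allocations for edge cover games. arXiv:2308.11222 (2023)

\bibitem{MRS09}
Mehta, A., Roughgarden, T., Sundararajan, M.: Beyond Moulin mechanisms. Games Econ. Behav. \textbf{67}(1), 125--155 (2009)

\bibitem{Mou99}
Moulin, H.: Incremental cost sharing: characterization by coalition strategy-proofness. Soc. Choice Welf. \textbf{16}, 279--320 (1999)

\bibitem{MS01}
Moulin, H., Shenker, S.: Strategyproof sharing of submodular costs: budget balance versus efficiency. Econ. Theory \textbf{18}, 511--533 (2001)

\bibitem{PV12}
Pountourakis, E., Vidali, A.: A complete characterization of group-strategyproof mechanisms of cost-sharing. Algorithmica \textbf{63}(4), 831--860 (2012). arXiv:1001.1901

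\bibitem{RSU05}
Roth, A.E., S\"onmez, T., \"Unver, M.U.: Pairwise kidney exchange. J. Econ. Theory \textbf{125}(2), 151--188 (2005)

\end{thebibliography}

\end{document}
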